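# Training Multicategory Support Vector Machines without Penalizing the Intercepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Every unpenalized intercept of a Support Vector Machine (SVM) places an equality constraint on its dual problem. Fast coordinate methods, including the one for the Reinforced Angle-based Multicategory SVM (RAMSVM), avoid these constraints by penalizing the intercepts, which changes the classifier. In this paper, we give a randomized algorithm for the original problem. It applies to ridge-penalized linear and kernel learning with $q$ unpenalized parameters and any convex Lipschitz loss with an inexpensive proximal map. Up to logarithmic factors, its number of passes equals the bound for accelerated dual coordinate descent without equality constraints, and $q$ only adds explicit terms to the cost of a pass. For the standard $k$-class SVMs with $n\ge k^2$ observations and $p\ge k$ predictors, these terms do not exceed the order $npk$ of an ordinary pass over dense data. The same algorithm removes the leading principal components from the condition number of binary SVM training. The results are worst-case bounds in real arithmetic.

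**Keywords:** Coordinate Descent; Cutting Plane Method; Equality Constraints; Multicategory Classification; Volumetric Barrier

## 1 Introduction

The SVM (Cortes and Vapnik, 1995) penalizes the slope of a classification function and leaves its intercept free, so that the classifier does not depend on the origin of the predictor space. Its multicategory versions (MSVMs) include those of Weston and Watkins (1999), Crammer and Singer (2001), Lee *et al.* (2004), and Liu and Yuan (2011). With $k$ classes, free intercepts give each of them $k-1$ equality constraints that involve the dual variables of all observations.

These constraints prevent the update of one observation at a time. A common remedy is to penalize the intercepts as well (Mangasarian and Musicant, 1999; Hsieh *et al.*, 2008). Zhang *et al.* (2016) combined this remedy with an angle-based loss to obtain the RAMSVM, whose dual has box constraints only. They identified the absence of equality constraints as its key computational advantage. This raises the question of whether one has to change the classifier to obtain the speed.

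The difficulty is well recognized; see Shalev-Shwartz *et al.* (2011), and Larsson and Fabricius-Bjerre (2026) for a recent study of intercept updates in primal coordinate descent. The approaches that we know fall into three groups.

- The first keeps the constraints and updates several dual variables together (List and Simon, 2007; Necoara and Patrascu, 2014), or all of them. Its bounds have a worse dependence on the sample size or on the accuracy.
- The second makes the intercept penalty very small, which worsens the dependence on the accuracy.
- The third runs a cutting plane method over the $q$ free parameters, and solves a complete problem in the other parameters for every cut (Gladin *et al.*, 2021). This multiplies the running time by $q$.

We show that the number of passes need not suffer any of these losses. Two ideas are involved. First, a useful cut can be computed from about $n/q$ observations and a few sampled entries of the others. Second, about $q$ such cuts give substantial progress in all parameters together, however many penalized parameters there are. The entire cutting plane phase therefore costs about as much as one pass.

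Several ingredients are known. Our potential is a variant of the volumetric barrier of Vaidya (1996), in the regularized form of Lee *et al.* (2015). As in Jézéquel *et al.* (2022), no constraint is dropped. We also use the dual view of online learning (Shalev-Shwartz and Singer, 2007), sampled inner products (Clarkson *et al.*, 2012), precision sampling (Andoni *et al.*, 2011), and accelerated proximal point iterations (Güler, 1992; Lin *et al.*, 2015).

Section 2 formulates the problem, and Section 3 states the results. Section 4 develops the algorithm and compares it with existing ones. Section 5 discusses its limitations. The proofs are in the appendix.

## 2 Methodology

Let $(x_i,y_i)\in\mathbb R^p\times\{1,\dots,k\}$, $i=1,\dots,n$, be the training data. Let $W_1,\dots,W_k\in\mathbb R^{k-1}$ be the unit vertices of the centered regular simplex used by Zhang *et al.* (2016). A vector $f\in\mathbb R^{k-1}$ has margins $\mu_j=\langle f,W_j\rangle$, which sum to zero. We consider the following losses.

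**MSVM1** (Weston and Watkins, 1999): $V(f,y)=\sum_{j\ne y}[1+\mu_j-\mu_y]_+$.

**MSVM2** (Crammer and Singer, 2001): $V(f,y)=\max_{j\ne y}[1+\mu_j-\mu_y]_+$.

**MSVM3** (Liu and Yuan, 2011; Zhang *et al.*, 2016): $V(f,y)=(1-\gamma)\sum_{j\ne y}[1+\mu_j]_++\gamma[k-1-\mu_y]_+$, with $\gamma\in[0,1]$.

Up to scaling, $\gamma=0$ gives the loss of Lee *et al.* (2004). All these methods, and their weighted versions, are instances of

$$
\min_{\beta\in\mathbb R^{p\times m},\ b\in\mathbb R^q}\ P(\beta,b)=\frac1n\sum_{i=1}^nV_i(\beta^Tx_i+Z_ib)+\frac\lambda2\|\beta\|^2+\frac{\lambda_0}2\|b\|^2. \tag{1}
$$

Here $Z_i\in\mathbb R^{m\times q}$, $q\ge1$, $\lambda>0$ and $\lambda_0\ge0$. Norms are Euclidean or Frobenius.

An MSVM with free intercepts has $m=q=k-1$, $Z_i=I$ and $\lambda_0=0$. Other choices of $Z_i$ give unpenalized covariates or the null space of a smoothing spline. For $\lambda_0=0$, the dual problem is

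$$
\min_\alpha\ \frac1n\sum_iV_i^*(\alpha_i)+\frac1{2\lambda n^2}\Big\|\sum_ix_i\alpha_i^T\Big\|^2\quad\text{s.t.}\quad\sum_iZ_i^T\alpha_i=0,
$$

where $V_i^*$ is the convex conjugate. Thus (1) allows $q$ arbitrary homogeneous equality constraints.

We use two conditions.

**(C1)** Each $V_i$ is convex and $L$-Lipschitz. Its value, and the proximal map of any positive multiple of it, can be evaluated in $\tilde O(m)$ operations.

**(C2)** Positive numbers $r$ and $B$ are known such that $n^{-1}\sum_i\|x_i\|^2\le r^2$ and (1) has a minimizer with $\|b\|\le B$.

We count real arithmetic operations and random draws, and assume that a single entry of $x_i$ can be looked up in logarithmic time. The total numbers of nonzero entries in the $x_i$ and in the $Z_i$ are $\operatorname{nnz}(X)$ and $\operatorname{nnz}(Z)$.

The notation $\tilde O$ hides factors polylogarithmic in the dimensions, the largest norms of the $x_i$ and $Z_i$, and the positive parameters of the statement and their reciprocals. In particular, $B$ enters only through its logarithm. No rank or conditioning assumption is made on the $Z_i$.

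## 3 Computational Complexity

Suppose first that $b$ is absent and $\|x_i\|\le r$. Accelerated dual coordinate descent then solves (1) to accuracy $\varepsilon$ in $\tilde O(1+Lr/\sqrt{n\lambda\varepsilon})$ passes (Shalev-Shwartz and Zhang, 2016). A pass over dense data costs $\tilde O(npm)$. Our main theorem retains this number of passes for every $q$.

**Theorem 1.** *Assume (C1) and (C2), and let $\varepsilon>0$ and $\pi\in(0,1)$. A randomized algorithm returns $(\beta,b)$ such that $P(\beta,b)\le\min P+\varepsilon$ with probability at least $1-\pi$. Its expected number of operations is*

$$
\tilde O\Big\{\Big(1+\frac{Lr}{\sqrt{n\lambda\varepsilon}}\Big)\mathcal T\Big\},\qquad
\mathcal T=m\operatorname{nnz}(X)+q\{nm+\operatorname{nnz}(Z)\}+q^2pm+q^4. \tag{2}
$$

*For kernel learning with a given Gram matrix, the same holds with*

$$\mathcal T=mn^2+q\operatorname{nnz}(Z)+q^2nm+q^4.$$

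*If in addition every $V_i$ has an $L'$-Lipschitz gradient and every $\|x_i\|\le r$, the first factor in (2) can be replaced by $1+r\sqrt{L'/(n\lambda)}$.*

The term $m\operatorname{nnz}(X)$, which is the cost of using the predictors, is not multiplied by $q$. This answers the question of Section 1 when the number of classes is moderate.

**Corollary 1.** *Suppose that every class occurs in the sample and $n\ge k^2$. Let $L\le2k$ be a Lipschitz constant of the loss, and let $r$ be as in (C2). With probability at least $1-\pi$, each of MSVMs 1–3 with unpenalized intercepts is solved to accuracy $\varepsilon$ in expected time*

$$\tilde O\{npk\,(1+Lr/\sqrt{n\lambda\varepsilon})\}$$

*for linear learning with $p\ge k$. For kernel learning with a given Gram matrix, the bound holds with $n^2k$ in place of $npk$.*

Theorem 1 is also useful when nothing is unpenalized, because any $q$ directions in the predictor space can be moved into $b$.

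**Corollary 2.** *Consider (1) with $m=1$ and without $b$, under (C1). Let $U\in\mathbb R^{p\times q}$ have orthonormal columns, with $q^2\le\min(n,p)$. Let $r_U>0$ satisfy $n^{-1}\sum_i\|x_i-UU^Tx_i\|^2\le r_U^2$. Then accuracy $\varepsilon$ is reached with probability at least $1-\pi$ in expected time*

$$O(npq)+\tilde O\{np\,(1+Lr_U/\sqrt{n\lambda\varepsilon})\}.$$

For ridge regression, leading components can be removed by preconditioning (Gonen *et al.*, 2016). That argument uses a fixed Hessian, whereas Corollary 2 covers the hinge loss.

A matrix $U$ whose squared residual is at most twice the optimum can be found in $O(npq)$ time (Ghashami *et al.*, 2016). For example, suppose that the $j$th eigenvalue of $n^{-1}\sum_ix_ix_i^T$ is of order $j^{-\rho}$ with $\rho>1$, and put $\kappa=L^2/(n\lambda\varepsilon)\ge1$. Take $q=\lceil\kappa^{1/(1+\rho)}\rceil$. If $q^2\le\min(n,p)$, the number of passes falls from $\tilde O(\kappa^{1/2})$ to $\tilde O(\kappa^{1/(1+\rho)})$.

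## 4 Algorithm

### 4.1 Linear Learning

Write $\theta=(\beta,b)$, $A_i\theta=\beta^Tx_i+Z_ib$ and $A^T\alpha=\sum_iA_i^T\alpha_i$. Call a function *smooth* if its gradient is 1-Lipschitz. The proof of Theorem 1 reduces (1) to $\tilde O(1+Lr/\sqrt{n\lambda\varepsilon})$ problems of the form

$$
\min_\theta\ \Phi(\theta)=\sum_i\varphi_i(A_i\theta)+\tfrac12\|\theta\|^2,\qquad\|x_i\|\le1,\quad\|Z_i\|\le M. \tag{3}
$$

Here $M\ge1$, and each $\varphi_i$ is convex and smooth, with value and gradient available in $\tilde O(m)$ operations. The penalty on $b$ in (3) comes from a rescaling that makes $M$ very large. The task is to solve (3) at a cost that depends only polylogarithmically on $M$.

**Lower bounds.** We maintain affine functions $l_i\le\varphi_i$ with slopes $\alpha_i$. They give the lower bound

$$D(l)=\min_\theta\Big\{\sum_il_i(A_i\theta)+\tfrac12\|\theta\|^2\Big\},$$

which is attained at $\theta_l=-A^T\alpha$. Put $\ell_i(u)=(\varphi_i-l_i)(A_i\theta_l+u)$. These functions are nonnegative, convex and smooth, and

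$$
\Phi(\theta_l+\theta)-D(l)=Q(\theta):=\sum_i\ell_i(A_i\theta)+\tfrac12\|\theta\|^2. \tag{4}
$$

Hence $\min Q$ is the remaining gap. We seek affine minorants of the $\ell_i$ that certify a substantial fraction of it.

Set $\eta=1/100$ and $K=20/\eta^2$. Let $R$ be the smallest power of two with

$$
R\ge8\eta^{-2}q\log\{1+4M^2R\max(n,R)\}. \tag{5}
$$

Then $R=O\{q\log(2nqM)\}$. By appending observations with zero data and zero loss, we may assume $n\ge R$. Their cost is absorbed in $\tilde O(\mathcal T)$.

**Computing a cut.** A *cut at $\hat\theta$* is a function $C(\theta)=\sum_ic_i(A_i\theta)$ such that

$$
C(\hat\theta)=1,\qquad\|\nabla_\beta C\|\le2,\qquad\|\nabla_bC\|\le2M\sqrt n, \tag{6}
$$

where each $c_i$ is affine and $c_i\le\omega_i\ell_i$. We call $\omega_i\ge0$ the *load* on observation $i$. An *attempt* at $\hat\theta=(\hat\beta,\hat b)$ runs Search A, and then Search B if no cut was found.

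*Search A, for many small losses.* Draw $J=\lceil18n/R\rceil$ independent uniform indices $i_1,\dots,i_J$, and set $\theta_1=\hat\theta$. At step $j$, let $e_j$ and $d_j$ be the value and gradient of $\ell_{i_j}$ at $A_{i_j}\theta_j$, and put

$$T_j(\theta)=e_j+\langle d_j,A_{i_j}(\theta-\theta_j)\rangle,\qquad \theta_{j+1}=\theta_j-\tfrac12(x_{i_j}d_j^T,\,0).$$

As soon as $v_j=\sum_{s\le j}T_s(\hat\theta)\ge1$, return $v_j^{-1}\sum_{s\le j}T_s$.

*Search B, for a few large losses.*

1. For every $i$ and every level $a\in\{1,2,4,\dots,R\}$, select the pair $(i,a)$ independently with probability $a/R$.
2. For a selected pair, estimate $\hat\beta^Tx_i$ by averaging $4R/a$ independent copies of $x_{is}\hat\beta_s\|\hat\beta\|^2/\|\hat\beta_s\|^2$. Here row $\hat\beta_s$ of $\hat\beta$ is drawn with probability $\|\hat\beta_s\|^2/\|\hat\beta\|^2$. If $\hat\beta=0$, the estimate is zero.
3. Add $Z_i\hat b$ and evaluate $\sqrt{\ell_i}$. Repeat the estimation $O(\log n)$ times, and flag the pair if the median is at least $2\sqrt a$.
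4. For the first flagged pair, compute $e=\ell_i(A_i\hat\theta)$ exactly. If $e\ge a$, return the tangent of $\ell_i(A_i\,\cdot)$ at $\hat\theta$, divided by $e$.

**Lemma 1.** *Whatever an attempt returns is a cut at $\hat\theta$. Its load on $i$ is at most*

$$\#\{j\le J:i_j=i\}+\sum_a a^{-1}I\{(i,a)\text{ is selected}\}.$$

*The expected cost is $\tilde O\{m\operatorname{nnz}(X)/R+nm+\operatorname{nnz}(Z)+pm+q\}$. If $\min Q\ge8R$ and $\|\hat\theta\|^2\le R$, a cut is returned with probability at least $1/20$.*

**Choosing where to cut.** Introduce slack variables $\xi\in\mathbb R^R$, and write $z=(\theta,\xi)$. We keep a list of affine functions $s_j(z)$, which initially consists of $1+\sqrt K\xi_j$ for $j=1,\dots,R$. After $t$ cuts, it has $R+t$ members. On the set where all of them are positive, define

$$u_j=-\nabla s_j/s_j,\qquad H=K\Pi+\sum_ju_ju_j^T,$$

$$
F_t(z)=\frac{\eta K}2\|\theta\|^2+(1+\eta)\sqrt K\sum_{j=1}^R\xi_j-\eta\sum_{j=1}^{R+t}\log s_j+\frac12\log\det(H/K),
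$$

where $\Pi$ is the projection onto the $\theta$ coordinates. Write $\|h\|_H^2=h^THh$. Start at $z=0$, and do the following for $t=1,\dots,R$.

1. If the current point has $\|\theta\|^2>R$, stop. Otherwise obtain a cut $C_t$ at $\theta$.
2. Append the function $1+\kappa_t\{1-C_t(\theta)+\xi_t\}$ to the list. Choose $\kappa_t>0$ so that its gradient has $H^{-1}$-norm $\eta$, where $H$ is evaluated at the current point before the addition.
3. While $\|\nabla F_t\|_{H^{-1}}>\eta^2$, take a step of $H$-norm $\eta^2/10$ in the direction $-H^{-1}\nabla F_t$.

**Lemma 2.** *Let $c=\eta^2/(16K)$. For any affine answers satisfying (6), the procedure ends with $t\le R$ cuts such that*

$$
\Psi_t(\theta):=\tfrac12\|\theta\|^2+\sum_{j\le t}[C_j(\theta)]_+\ge cR\quad\text{for all }\theta.
$$

*Apart from obtaining the cuts, it uses $O\{R^2(pm+q)+R^4\}$ operations.*

The number $R$ does not depend on the dimension $pm$ of $\beta$. Every cut raises the minimum of the potential by a constant. The $\beta$ and $\xi$ directions can account for only half of this increase in the log determinant, and the $b$ directions for a total of $\tilde O(q)$. The remainder must appear in $\Psi_t$.

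A weighted sum of the cuts then improves the lower bound $D(l)$, and repetition solves (3).

**Lemma 3.** *Let $\Delta_0\ge\frac12\|\sum_iA_i^T\nabla\varphi_i(0)\|^2$ and $\zeta>0$. With probability at least $1-\pi$, one can minimize the dual objective $\sum_i\varphi_i^*(\alpha_i)+\frac12\|A^T\alpha\|^2$ of (3) to accuracy $\zeta$. The expected cost is $\mathcal T$ times a polylogarithmic function of the dimensions, $M$, $1/\pi$ and $2+\Delta_0/\zeta$.*

### 4.2 Kernel Learning

Now let the $x_i$ lie in a reproducing kernel Hilbert space with a given Gram matrix. Every $\beta$ that the algorithm forms is a sum $\sum_ix_iw_i^T$. We store both the coefficients $(w_i)$ and the values $(\beta^Tx_i)$ as $n\times m$ arrays.

A linear combination, an inner product, or the formation of a term $x_id^T$ then costs $O(nm)$. One run of Lemma 2 uses $O(R)$ attempts, and hence $O(n)$ steps of Search A, whose operations on $\beta$ cost $O(n^2m)$. Search B reads $\hat\beta^Tx_i$ exactly from the stored array. The term $R^2pm$ in Lemma 2 becomes $R^2nm$. Nothing else changes, which gives the kernel value of $\mathcal T$.

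### 4.3 Comparison with Existing Methods

Let $N=1+Lr/\sqrt{n\lambda\varepsilon}$, and consider free intercepts with all $\|x_i\|\le r$. The following bounds omit logarithmic factors.

| Method | Passes |
|---|---|
| Accelerated coordinate descent, intercepts omitted | $N$ |
| The same, with intercept penalty $\varepsilon/B^2$ | $N+LB/(\varepsilon\sqrt n)$ |
| Accelerated full gradient method on the constrained dual | $1+Lr/\sqrt{\lambda\varepsilon}$ |
| Cutting planes in $b$, with coordinate descent in $\beta$ | $kN$ |
| Corollary 1 ($n\ge k^2$, $p\ge k$) | $N$ |

The first row solves a different problem. The second row already matches it when $\varepsilon\ge\lambda B^2/r^2$ or $\varepsilon\ge LB/\sqrt n$. Our gain over that row is at higher accuracy, where the dependence on $\varepsilon$ improves from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$.

## 5 Discussion

We have shown that, up to logarithmic factors, the equality constraints of an SVM dual need not increase the number of passes. For $n\ge k^2$ and $p\ge k$, the standard MSVMs with free intercepts meet the dense-data bound of accelerated coordinate descent without intercepts.

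The algorithm is more elaborate than coordinate descent. Its constants are large, and we have studied neither its finite-precision behavior nor its practical speed. When $k$ is large or the predictors are very sparse, the additional terms in $\mathcal T$ can dominate. We do not know whether they can be removed.

## Appendix

### A.1 Proof of Lemma 1

A nonnegative smooth function satisfies $\|\nabla\ell\|^2\le2\ell$, as one gradient step shows. Hence

$$
\sqrt{\ell(u+h)}\le\sqrt{\ell(u)}+\|h\|/\sqrt2. \tag{7}
$$

*Validity.* In Search A, put $g_s=x_{i_s}d_s^T$ and $G_j=\sum_{s\le j}g_s$. Then $\|g_s\|^2\le2e_s$ and $T_s(\hat\theta)=e_s+\frac12\langle g_s,G_{s-1}\rangle$. Therefore

$$
v_j=\sum_{s\le j}e_s+\frac14\Big(\|G_j\|^2-\sum_{s\le j}\|g_s\|^2\Big)\ge\frac12\sum_{s\le j}e_s+\frac14\|G_j\|^2. \tag{8}
$$

If $v_j\ge1$, the returned function has $\|\nabla_\beta C\|=\|G_j\|/v_j\le2$. Since $J\le19n/R\le n$, it also has

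$$\|\nabla_bC\|\le\frac M{v_j}\Big(2J\sum_{s\le j}e_s\Big)^{1/2}\le2M\sqrt n.$$

In Search B, (6) follows from $\|\nabla\ell_i\|/e\le\sqrt{2/e}\le\sqrt2$. Tangents are minorants, and their coefficients are $1/v_j\le1$ or $1/e\le1/a$. This proves the load bound.

*Cost.* Preparing the sampling probabilities and writing out a gradient cost $O(pm+q)$. Search A uses each observation at most $19/R$ times in expectation. In Search B, a pair $(i,a)$ is selected with probability $a/R$, and then costs $\tilde O\{mR/a+\operatorname{nnz}(Z_i)\}$. There are $1+\log_2R$ levels and at most one exact evaluation. Summation gives the stated cost.

*Success.* Call $i$ *heavy* if $\ell_i(A_i\hat\theta)\ge9$, and *light* otherwise.

Suppose first that the heavy losses at $\hat\theta$ sum to at most $2R$. If Search A reaches step $j$, then (8) gives $\sum_{s<j}e_s<2$ and $\|\theta_j-\hat\theta\|<1$. Thus $\frac12\|\theta_j\|^2\le2R$, and the losses at $\theta_j$ sum to at least $6R$.

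The points $\theta_j$ and $\hat\theta$ have the same $b$, so $\|A_i(\theta_j-\hat\theta)\|\le1$. By (7), each heavy loss has at most doubled, and each light loss is at most 16. The light losses at $\theta_j$ therefore sum to at least $2R$.

Let $J'$ be the number of steps executed. Conditioning on the past at each step gives

$$\frac{2R}n\,E J'\le E\sum_{j\le J'}e_jI(i_j\text{ is light})\le2+16.$$

Hence $EJ'\le J/2$. Failure implies $J'=J$, so it has probability at most $1/2$.

Suppose next that the heavy losses sum to more than $2R$. For heavy $i$, let $a_i$ be the largest level with $9a_i\le\ell_i(A_i\hat\theta)$. Then $a_i\ge\min\{R,\ell_i(A_i\hat\theta)/18\}$, so $\sum a_i/R\ge1/9$. Some pair $(i,a_i)$ is thus selected with probability at least $1-e^{-1/9}\ge1/10$.

A single sampled term is unbiased for $\hat\beta^Tx_i$, with second moment at most $\|x_i\|^2\|\hat\beta\|^2\le R$. The average has mean squared error at most $a/4$. By Markov's inequality and (7), the resulting value is within $\sqrt a$ of $\sqrt{\ell_i(A_i\hat\theta)}$ with probability at least $3/4$.

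With $O(\log n)$ repetitions, all medians have this accuracy with probability at least $1/2$, conditionally on the selections. On that event every selected pair $(i,a_i)$ is flagged, and every flagged pair has $e\ge a$. Search B therefore succeeds with probability at least $1/20$. ∎

### A.2 Proof of Lemma 2

*Step 1: properties of the potential.* The matrix $H$ is positive definite. By the Cauchy–Binet formula, $\det H$ is a combination of products of the $s_j^{-2}$ with constant nonnegative coefficients. Each product is log-convex, so $\log\det H$ is convex.

Put $\tau_j=u_j^TH^{-1}u_j\in[0,1]$. Differentiation gives

$$
\nabla F_t=\big(\eta K\theta,\ (1+\eta)\sqrt K\,\mathbf 1\big)+\sum_j(\eta+\tau_j)u_j. \tag{9}
$$

We claim that, for $\|h\|_H\le1/2$,

$$
\frac\eta3\|h\|_H^2\le F_t(z+h)-F_t(z)-\langle\nabla F_t(z),h\rangle\le5\|h\|_H^2. \tag{10}
$$

Put $h_j=u_j^Th$. Then $s_j(z+h)=s_j(z)(1-h_j)$ and $\|h\|_H^2=K\|\Pi h\|^2+\sum_jh_j^2$. Since $|h_j|\le1/2$,

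$$h_j^2/3\le-\log(1-h_j)-h_j\le h_j^2.$$

Together with the convexity of $\log\det H$, this proves the lower bound. For the upper bound, we also use the concavity of $\log\det$ as a function of the matrix:

$$\frac12\log\frac{\det H(z+h)}{\det H(z)}\le\frac12\sum_j\tau_j\{(1-h_j)^{-2}-1\}\le\sum_j\tau_jh_j+4\sum_jh_j^2.$$

*Step 2: every cut raises the minimum.* Initially

$$F_0=\frac{\eta K}2\|\theta\|^2+(1+\eta)\sum_j\big\{\sqrt K\xi_j-\log(1+\sqrt K\xi_j)\big\},$$

whose minimum is zero, at $z=0$. Until cut $t$ is added, $\xi_t$ occurs only in its own summand above and in its own diagonal block of $H$. It therefore stays at zero.

Let $z$ be the point at which cut $t$ is added, so that $\|\nabla F_{t-1}(z)\|_{H^{-1}}\le\eta^2$. The new affine function equals one at $z$. Its vector $u$ has $u^TH^{-1}u=\eta^2$, and the new matrix is $H'=H+uu^T$. Thus

$$F_t(z)=F_{t-1}(z)+\tfrac12\log(1+\eta^2).$$

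Each old $\tau_j$ decreases by $(u_j^TH^{-1}u)^2/(1+\eta^2)$. These decreases sum to at most $\eta^2$, because $\sum_ju_ju_j^T\preceq H$. The new $\tau$ is at most $\eta^2$. Using (9), $\|u_j\|_{H^{-1}}\le1$ and $H'\succeq H$, we obtain

$$\|\nabla F_t(z)\|_{H'^{-1}}\le\eta^2+\eta^2+(\eta+\eta^2)\eta\le4\eta^2.$$

By (10), whenever $\|h\|_{H'}\le1/2$,

$$F_t(z+h)-F_t(z)\ge-4\eta^2\|h\|_{H'}+\frac\eta3\|h\|_{H'}^2.$$

The right side is always at least $-12\eta^3$, and it is positive when $\|h\|_{H'}=1/2$. By convexity, $F_t$ attains its minimum inside this ellipsoid, and

$$\min F_t\ge F_t(z)-12\eta^3\ge\min F_{t-1}+\eta^2/4.$$

Consequently,

$$
\min F_t\ge\eta^2t/4. \tag{11}
$$

By (10), each step of the inner loop lowers $F_t$ by at least $\eta^4/20$. The loop therefore ends within $240/\eta$ steps, at a point whose value is within $12\eta^3$ of the minimum.

*Step 3: an upper bound.* Given any $\theta$, let $z_\theta$ have $\xi_j=[C_j(\theta)]_+$ for $j\le t$, and $\xi_j=0$ otherwise. At this point the initial affine functions are at least one, and the function for cut $j$ is at least $1+\kappa_j$. Hence all terms $-\log s_j$ are nonpositive, and

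$$H\preceq KI+\sum_{j\le t}g_jg_j^T,\qquad g_j=\nabla_z\{C_j(\theta)-\xi_j\}.$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Apply this to $I+K^{-1}\sum_jg_jg_j^T$, with one block for $b$ and one for $(\beta,\xi)$.

By (6), the first block has $q$ eigenvalues, each at most $1+4M^2nR$. The logarithm of the second determinant is at most $5t/K$, by (6) and the inequality $\log\det(I+S)\le\operatorname{tr}S$. With (5) and $K=20/\eta^2$, this gives

$$
F_t(z_\theta)\le K\Psi_t(\theta)+\eta^2t/8+\eta^2R/16. \tag{12}
$$

For $t=R$, (11) and (12) yield $\Psi_R\ge cR$.

*Step 4: early stopping.* Suppose that $\Psi_t(\theta^*)<cR$ for some $\theta^*$. Then $\|\theta^*\|^2\le2cR$, and (12) gives $F_t(z_{\theta^*})\le\eta^2R/4$.

Let $\bar z=(\bar\theta,\bar\xi)$ minimize $F_t$. Since $\eta K\ge2$, the function $F_t-\|\theta\|^2$ is convex, so $F_t(z)-F_t(\bar z)\ge\|\theta-\bar\theta\|^2$ for all $z$. By (11), $\|\theta^*-\bar\theta\|^2\le\eta^2R/4$. The current point satisfies $\|\theta-\bar\theta\|^2\le12\eta^3$.

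Each of these three squared norms is at most $R/9$. The current point therefore has $\|\theta\|^2\le R$. Thus the procedure stops early only if $\min\Psi_t\ge cR$.

*Step 5: cost.* The space $\operatorname{span}(\nabla C_1,\dots,\nabla C_t)\times\mathbb R^R$ is invariant under $H$, and contains the iterates, the $u_j$ and the gradients. Its dimension is at most $2R$. Updating an orthonormal basis and forming a query point cost $O\{R(pm+q)\}$ per cut. In this basis, an inner step costs $O(R^3)$. ∎

### A.3 Proof of Lemma 3

*One run.* Run the procedure of Lemma 2, repeating attempts until each requested cut is found. Abandon the run after $200R$ attempts in total. If $\min Q\ge8R$, Lemma 1 bounds the expected number of attempts needed by $20R$, so the run is completed with probability at least $9/10$.

For the analysis, draw the indices and selections of all $200R$ attempts in advance. By Lemma 1, the total load on an observation is at most a sum of independent $[0,1]$-valued variables, with mean at most $\bar\omega=200(20+\log_2R)$. The exponential of this sum has expectation at most $e^{2\bar\omega}$. Thus, with probability at least $9/10$, all total loads are at most

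$$\Gamma_0=2\bar\omega+\log(10n).$$

After a completed run, the minimax theorem gives

$$\max_{w\in[0,1]^t}\Big\{\sum_jw_jC_j(0)-\frac12\Big\|\sum_jw_j\nabla C_j\Big\|^2\Big\}=\min\Psi_t\ge cR.$$

A path-following method maximizes a concave quadratic over $[0,1]^t$ in $O(t^{3.5})$ operations, times a factor logarithmic in $t$ and in the ratio of its range to the required accuracy (Nesterov and Nemirovskii, 1994). Here the range is polynomial in $n$, $M$ and $R$, by (6) and the bound on the query points. We therefore find $w$ with value at least $cR/2$ in $\tilde O(R^4)$ operations.

Write $C_j(\theta)=\sum_ic_{ji}(A_i\theta)$. Let $\Gamma$ be the maximum of one and the largest total load, and put $h_i=\Gamma^{-1}\sum_jw_jc_{ji}$. Because $\ell_i\ge0$, we always have $h_i\le\ell_i$. Moreover, for all $\theta$,

$$
\sum_ih_i(A_i\theta)+\frac12\|\theta\|^2\ge\frac1\Gamma\Big\{\sum_jw_jC_j(\theta)+\frac12\|\theta\|^2\Big\}\ge\frac{cR}{2\Gamma}. \tag{13}
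$$

By Lemmas 1 and 2, the expected cost of the run is $\tilde O(\mathcal T)$.

*One round.* Start with the tangents $l_i$ of the $\varphi_i$ at zero. The gap $\Delta=\min\Phi-D(l)$ is then at most $\Phi(0)-D(l)\le\Delta_0$. If $\Delta_0\le\zeta$, no round is needed.

Otherwise, a round computes the offsets $A_i\theta_l$ and makes one run for each

$$\sigma=2^{-j}\Delta_0/(8R),\qquad j=0,\dots,\lceil\log_2(\Delta_0/\zeta)\rceil,$$

using the losses $\ell_i(\sqrt\sigma\,u)/\sigma$. These are again nonnegative, convex and smooth. By (4), the corresponding $Q$ has minimum $\Delta/\sigma$.

A completed run gives new minorants

$$l_i(u)+\sigma h_i\{(u-A_i\theta_l)/\sqrt\sigma\}\le\varphi_i(u).$$

By (13), they raise $D$ by at least $\sigma cR/(2\Gamma)$. Among these candidates and the old minorants, keep those with the largest $D$. Each evaluation of $D$ costs $O(\mathcal T)$.

If $\Delta>\zeta$, one value of $\sigma$ lies in $(\Delta/(16R),\Delta/(8R)]$. With probability at least $4/5$, the round then reduces the gap by at least $c\Delta/(32\Gamma_0)$. The gap never increases.

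*Repetition.* It follows that $E\{\Delta I(\Delta>\zeta)\}$ contracts by a factor $1-c/(40\Gamma_0)$ per round. After $O[\Gamma_0\log\{2\Delta_0/(\zeta\pi)\}]$ rounds, $\Delta\le\zeta$ with probability at least $1-\pi$.

Finally, $l_i\le\varphi_i$ implies $\varphi_i^*(\alpha_i)\le-l_i(0)$. The dual objective at the slopes $\alpha$ is thus at most $-D(l)$. By Fenchel duality its minimum is $-\min\Phi$, so its error is at most $\Delta$. ∎

### A.4 Proof of Theorem 1

*Normalization.* Replace $\lambda_0$ by $\lambda_1=\lambda_0+\varepsilon/B^2$. By (C2), it suffices to solve the modified problem to accuracy $\varepsilon/2$.

Put $r_i=\max(r,\|x_i\|)$. Divide the objective by $\lambda$, use $\sqrt{\lambda_1/\lambda}\,b$ as the new $b$, and divide the linear map of observation $i$ by $r_i$. The objective becomes

$$\bar P(\theta)=\sum_i\psi_i(A_i\theta)+\tfrac12\|\theta\|^2,\qquad\psi_i(u)=\frac{V_i(r_iu)}{n\lambda},$$

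and the required accuracy is $\bar\varepsilon=\varepsilon/(2\lambda)$. The norm bounds in (3) hold with $M=1+Br^{-1}\sqrt{\lambda/\varepsilon}\max_i\|Z_i\|$, computed from the original $Z_i$. The operator norm of $A$ is at most $\bar A=\{n(1+M^2)\}^{1/2}$.

The function $\psi_i$ has Lipschitz constant $L_i=Lr_i/(n\lambda)$. Put

$$S^2=\sum_iL_i^2\le\frac{2L^2r^2}{n\lambda^2},\qquad\nu=\min(1,\bar\varepsilon/S^2),$$

$$G(\alpha)=\sum_i\psi_i^*(\alpha_i)+\frac\nu2\|\alpha\|^2+\frac12\|A^T\alpha\|^2.$$

Then $G$ is $\nu$-strongly convex, and its domain lies in the ball of radius $S$. It is the dual objective for the problem in which each $\psi_i$ is replaced by its Moreau envelope with parameter $\nu$. This replacement lowers $\bar P$ by at most $\nu S^2/2$. Hence, if $\alpha^*$ minimizes $G$,

$$\bar P(-A^T\alpha^*)\le\min\bar P+\bar\varepsilon/2.$$

The function $\bar P$ is $3\bar AS$-Lipschitz on the ball of radius $2\bar AS$. It is therefore enough to return $-A^T\alpha$ for any $\alpha$ with

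$$
\|\alpha-\alpha^*\|\le d:=\min\{S,\ \bar\varepsilon/(6\bar A^2S)\}. \tag{14}
$$

*Proximal steps.* Define $\bar G(\bar\alpha)=\min_\alpha\{G(\alpha)+\frac12\|\alpha-\bar\alpha\|^2\}$. This function is smooth and $\chi$-strongly convex, with $\chi=\nu/(1+\nu)$, and it is minimized at $\alpha^*$. The minimum that defines it is attained at $\bar\alpha-\nabla\bar G(\bar\alpha)$.

This minimization is the dual of (3) with

$$\varphi_i^*(\alpha_i)=\psi_i^*(\alpha_i)+\frac\nu2\|\alpha_i\|^2+\frac12\|\alpha_i-\bar\alpha_i\|^2.$$

Up to a translation and a constant, $\varphi_i$ is the Moreau envelope of $\psi_i$ with parameter $1+\nu$. It is smooth, and (C1) provides its value and gradient. Since $\|\nabla\varphi_i\|\le L_i$, we may take $\Delta_0=\bar A^2S^2/2$.

By strong convexity, Lemma 3 with $\zeta=s^2/2$ computes $\bar\alpha-\nabla\bar G(\bar\alpha)$ to within any prescribed distance $s$.

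*Acceleration.* Start at $\alpha=v=0$, and use the iteration

$$\bar\alpha=\frac{\alpha+\sqrt\chi\,v}{1+\sqrt\chi},\qquad\alpha^+=\bar\alpha-\nabla\bar G(\bar\alpha),\qquad v^+=\alpha+\frac{\alpha^+-\alpha}{\sqrt\chi}.$$

For a smooth, $\chi$-strongly convex function and any pair $(\alpha,v)$, an exact step multiplies

$$\mathcal E=\bar G(\alpha)-\bar G(\alpha^*)+\frac\chi2\|v-\alpha^*\|^2$$

by at most $1-\sqrt\chi$ (Nesterov, 2004, Section 2.2; Bansal and Gupta, 2019).

An error of norm at most $s$ in $\alpha^+$ moves $v^+$ by at most $s/\sqrt\chi$. By (7), it changes the square roots of the two nonnegative parts of $\mathcal E$ by at most $s/\sqrt2$ each. It thus changes $\sqrt{\mathcal E}$ by at most $s$. Initially $\mathcal E\le S^2$, so after $T$ steps

$$\|\alpha-\alpha^*\|\le\sqrt{2\mathcal E/\chi}\le\sqrt{2/\chi}\,\big\{(1-\sqrt\chi)^{T/2}S+2s/\sqrt\chi\big\}.$$

Hence (14) holds with $s=\chi d/6$ and

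$$T=\tilde O(\chi^{-1/2})=\tilde O\big(1+Lr/\sqrt{n\lambda\varepsilon}\big).$$

Apply Lemma 3 at each step with failure probability $\pi/T$. This proves (2), and Section 4.2 gives the kernel bound.

Under the additional assumptions of the last statement, $r_i=r$ and each $\psi_i^*$ is already $n\lambda/(L'r^2)$-strongly convex. Omit the added quadratic with coefficient $\nu$ from $G$ and from $\varphi_i^*$. The same argument then applies with strong convexity parameter $\nu=\min\{1,n\lambda/(L'r^2)\}$. ∎

### A.5 Proofs of the Corollaries

*Corollary 1.* We first verify (C1). The map $f\mapsto\mu$ is $\sqrt{k/(k-1)}$ times an isometry onto the sum-to-zero subspace. Each $W_j$ is a combination of the all-ones vector and at most one coordinate vector, so this map and its adjoint cost $O(k)$. It suffices to compute proximal maps on that subspace.

MSVMs 1 and 2 are invariant under a common shift of the margins, so their unconstrained proximal maps preserve the subspace. For MSVM2, the map reduces to a projection onto a simplex. For MSVM1, each $\mu_j$ is an explicit function of $\mu_y$, and $\mu_y$ solves a monotone piecewise linear equation with $O(k)$ breakpoints. MSVM3 is separable, and the multiplier of the sum-to-zero constraint solves an equation of the same kind. Sorting handles each case in $O(k\log k)$ operations.

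For (C2), note that $\|\mu\|_\infty\le k\min(\max_j\mu_j,-\min_j\mu_j)$. For MSVM3, $\max_yV(f,y)$ is at least both $(1-\gamma)\max_j\mu_j$ and $-\gamma\min_j\mu_j$. For MSVMs 1 and 2, it is at least $\max_j\mu_j-\min_j\mu_j$. In all cases,

$$\|f\|\le2k^{3/2}\max_yV(f,y).$$

We have $P(0,0)\le k$. On the set $\{P\le k\}$, each observed loss is at most $nk$, and $\|\beta\|^2\le2k/\lambda$. Since every class occurs and $\|x_i\|\le r\sqrt n$, it follows that

$$\|b\|\le B:=2k^{3/2}\big(nk+Lr\sqrt{2nk/\lambda}\big).$$

This set is compact, so (C2) holds.

For linear learning, $\mathcal T=O\{k(n+k^2)(p+k)\}=O(npk)$. For kernel learning, $\mathcal T=O(kn^2+k^3n+k^4)=O(n^2k)$. ∎

*Corollary 2.* In $O(npq)$ operations, form $Z_i=x_i^TU$ and $x_i'=x_i-UU^Tx_i$. Consider (1) with these data and $\lambda_0=\lambda$.

An original coefficient vector $\beta$ gives the pair $((I-UU^T)\beta,U^T\beta)$ with the same objective value. Conversely, a pair $(\beta',b)$ gives $(I-UU^T)\beta'+Ub$ with no larger value. The two problems are therefore equivalent.

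The optimality condition gives $\|b\|\le L\max_i\|x_i\|/\lambda$ at the minimizer. Theorem 1 applies with $r=r_U$ and $\mathcal T=O(np+nq^2+q^2p+q^4)=O(np)$. ∎

## References

Andoni A, Krauthgamer R, Onak K. Streaming Algorithms via Precision Sampling. FOCS. 2011.

Bansal N, Gupta A. Potential-Function Proofs for Gradient Methods. Theory of Computing. 2019; 15.

Clarkson KL, Hazan E, Woodruff DP. Sublinear Optimization for Machine Learning. Journal of the ACM. 2012; 59.

Cortes C, Vapnik V. Support-Vector Networks. Machine Learning. 1995; 20.

Crammer K, Singer Y. On the Algorithmic Implementation of Multiclass Kernel-based Vector Machines. Journal of Machine Learning Research. 2001; 2.

Ghashami M, Liberty E, Phillips JM, Woodruff DP. Frequent Directions: Simple and Deterministic Matrix Sketching. SIAM Journal on Computing. 2016; 45.

Gladin E, Alkousa M, Gasnikov A. Solving Convex Min-Min Problems with Smoothness and Strong Convexity in One Group of Variables and Low Dimension in the Other. Automation and Remote Control. 2021; 82.

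Gonen A, Orabona F, Shalev-Shwartz S. Solving Ridge Regression Using Sketched Preconditioned SVRG. ICML. 2016.

Güler O. New Proximal Point Algorithms for Convex Minimization. SIAM Journal on Optimization. 1992; 2.

Hsieh C-J, Chang K-W, Lin C-J, Keerthi SS, Sundararajan S. A Dual Coordinate Descent Method for Large-scale Linear SVM. ICML. 2008.

Jézéquel R, Ostrovskii DM, Gaillard P. Efficient and Near-Optimal Online Portfolio Selection. arXiv:2209.13932. 2022.

Larsson J, Fabricius-Bjerre F. How to Train Your Intercept: A Comparison of Intercept Update Strategies in Coordinate Descent. arXiv:2610.18043. 2026.

Lee Y, Lin Y, Wahba G. Multicategory Support Vector Machines. Journal of the American Statistical Association. 2004; 99.

Lee YT, Sidford A, Wong SC. A Faster Cutting Plane Method and Its Implications for Combinatorial and Convex Optimization. FOCS. 2015.

Lin H, Mairal J, Harchaoui Z. A Universal Catalyst for First-Order Optimization. NIPS. 2015.

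List N, Simon HU. General Polynomial Time Decomposition Algorithms. Journal of Machine Learning Research. 2007; 8.

Liu Y, Yuan M. Reinforced Multicategory Support Vector Machines. Journal of Computational and Graphical Statistics. 2011; 20.

Mangasarian OL, Musicant DR. Successive Overrelaxation for Support Vector Machines. IEEE Transactions on Neural Networks. 1999; 10.

Necoara I, Patrascu A. A Random Coordinate Descent Algorithm for Optimization Problems with Composite Objective Function and Linear Coupled Constraints. Computational Optimization and Applications. 2014; 57.

Nesterov Y. Introductory Lectures on Convex Optimization. Kluwer; 2004.

Nesterov Y, Nemirovskii A. Interior-Point Polynomial Algorithms in Convex Programming. SIAM; 1994.

Shalev-Shwartz S, Singer Y. A Primal-Dual Perspective of Online Learning Algorithms. Machine Learning. 2007; 69.

Shalev-Shwartz S, Singer Y, Srebro N, Cotter A. Pegasos: Primal Estimated Sub-Gradient Solver for SVM. Mathematical Programming. 2011; 127.

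Shalev-Shwartz S, Zhang T. Accelerated Proximal Stochastic Dual Coordinate Ascent for Regularized Loss Minimization. Mathematical Programming. 2016; 155.

Vaidya PM. A New Algorithm for Minimizing Convex Functions over Convex Sets. Mathematical Programming. 1996; 73.

Weston J, Watkins C. Support Vector Machines for Multi-class Pattern Recognition. ESANN. 1999.

Zhang C, Liu Y, Wang J, Zhu H. Reinforced Angle-based Multicategory Support Vector Machines. Journal of Computational and Graphical Statistics. 2016; 25(3):806–825.
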